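# A one-sequence proof of the minimal-element theorem for weak τ-functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the minimal-element theorem of Khanh and Quy. The theorem concerns a subset of a product space that is lower semicontinuous from above and has a nonempty complete lower sector on which a linear scalarization is bounded from below. The proof uses one sequence and one estimate. It needs no ordering principle, and the separation axiom (τ4) of weak τ-functions is not used. The enhanced Ekeland principles follow when their hypotheses are imposed on the scaled distance. Examples show that this proviso cannot be omitted, and that the last assertion of the minimal-element theorem can fail for a cone that is not pointed.

*Keywords:* Ekeland's variational principle; Minimal elements; Weak τ-functions; $(k_0,K)$-lower semicontinuity from above

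## 1. Introduction

Ekeland's variational principle [4, 5] (EVP) asserts the existence of a minimal point for an order built from a function and a metric. Its vector and set-valued forms can be derived from minimal-element theorems in a product space $X\times Y$, such as those of Göpfert et al. [7].

The metric in these results has been replaced by the $w$-distance of Kada et al. [9], the τ-distance of Suzuki [13] and the τ-function of Lin and Du [11]. Khanh and Quy [10] work with weak τ-functions, which cover all of these. Their main result, Theorem 3.1 of [10], is a minimal-element theorem from which they derive their versions of the EVP. Its proof first constructs a sequence that shrinks the lower sectors in the $X$-direction, and then a second sequence inside one fibre. A shorter route passes through the Brézis–Browder principle [2]. Turinici [14] takes this route when the distance is a metric, and Qiu [12] and Hamel and Zălinescu [8] provide ordering principles for relations that are only transitive.

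Here we prove the theorem of [10] directly, with fewer steps than either route (see Remark 3.1). The individual devices are known. Choosing almost minimizers in nested sets goes back to [2, 5] and is also used in [8, 11, 12]. Shrinking sectors appear in Dancs et al. [3] and in [7]. Condition (τ3) below is used in [10, 11] to obtain Cauchy sequences and to identify limits. The simplification comes from applying (τ3) to an *arbitrary selection* from the sectors of one sequence of almost minimizers. That one application gives both convergence and minimality.

The remainder of this section fixes notation. Section 2 introduces the relation and the hypotheses placed on it. Section 3 contains the proof, the resulting forms of the EVP, and two corrections to statements in [10]. Section 4 treats single-valued mappings. All references to [10] concern its preprint version.

Throughout, $(X,d)$ is a metric space and $Y$ is a real topological vector space. The set $K\subseteq Y$ is a convex cone, that is, $K+K\subseteq K$ and $tK\subseteq K$ for $t>0$. We fix $k_0\in K\setminus(-\mathrm{cl}K)$, so that $K+R_+k_0\subseteq K$. We write $y'\le_K y$ when $y-y'\in K$, and call $K$ pointed when $K\cap(-K)\subseteq\{0\}$. As in [10],
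$$K^+:=\{y^*\in Y^*: y^*\ge 0\text{ on }K\},\qquad K^\sharp:=\{y^*\in Y^*: y^*>0\text{ on }K\setminus(-K)\}.$$

A set is quasibounded from below if it lies in $M+K$ for some bounded $M\subseteq Y$. For $B\subseteq Y$, the set $\mathrm{SMin}^K B$ consists of those $y\in B$ for which $y'\in B$ and $y'\le_K y$ force $y'=y$. The set $B$ has the strict domination property if each $y\in B$ satisfies $y'\le_K y$ for some $y'\in\mathrm{SMin}^K B$. The projections of $X\times Y$ are denoted by $P_X$ and $P_Y$.

**Definition 1.1** ([10]). A weak τ-function is a function $p:X\times X\to R_+$ with the following properties:

(τ1) $p(x,x'')\le p(x,x')+p(x',x'')$ for all $x,x',x''\in X$;

(τ3) if $\sup_{m>n}p(x_n,x_m)\to0$ and $p(x_n,u_n)\to0$, then $d(x_n,u_n)\to0$;

(τ4) if $p(x,x')=p(x,x'')=0$, then $x'=x''$.

Our results assume only (τ1) and (τ3). This is a strictly weaker requirement.

**Example 1.1.** Let $X=\{0,1,2\}$ and $p(0,1)=p(0,2)=0$, with all other values of $p$ equal to $1$. Then $p(x,x')+p(x',x'')\ge1$ for all $x,x',x''$. Hence (τ1) holds, and so does (τ3), whose first premise is never met. Condition (τ4) fails.

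## 2. A Transitive Relation and Lower Semicontinuity from Above

Let $p:X\times X\to R_+$ satisfy (τ1). Following [7, 10], put
$$(x',y')\le_{k_0}(x,y)\quad\Longleftrightarrow\quad y'+p(x,x')k_0\le_K y .$$
This relation need not be reflexive, but it is transitive. Indeed, if $(x'',y'')\le_{k_0}(x',y')\le_{k_0}(x,y)$, then adding the two defining inclusions gives
$$y-y''-p(x,x'')k_0\in K+\big(p(x,x')+p(x',x'')-p(x,x'')\big)k_0\subseteq K.$$

If $z^*\in K^+$ and $z^*(k_0)=1$, then applying $z^*$ to the defining inclusion gives
$$(x',y')\le_{k_0}(x,y)\quad\Longrightarrow\quad p(x,x')\le z^*(y)-z^*(y').\tag{2.1}$$

For $A\subseteq X\times Y$, the lower sector of $(x,y)$ is
$$S_A(x,y):=\{(x',y')\in A:(x',y')\le_{k_0}(x,y)\}.$$
A sequence $\{(x_n,y_n)\}$ is called decreasing if $(x_{n+1},y_{n+1})\le_{k_0}(x_n,y_n)$ for all $n$.

**Definition 2.1** ([10]). Let $A\subseteq X\times Y$.

(i) $A$ is $\le_{k_0}$-complete if, for every decreasing sequence $\{(x_n,y_n)\}$ in $A$ with $\{x_n\}$ Cauchy, $\{x_n\}$ converges in $X$.

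(ii) $A$ is $(k_0,K)$-lower semicontinuous from above, or $(k_0,K)$-lsca, if, for every decreasing sequence $\{(x_n,y_n)\}$ in $A$ with $x_n\to\bar x\in X$, there is $\bar y$ such that $(\bar x,\bar y)\in S_A(x_n,y_n)$ for all $n$.

In (ii) the limit may be any point of $X$, which is how the property is used in [10]. For $p=d$ it is condition (H1) of [7].

## 3. Minimal Elements and Ekeland's Variational Principle

In this section $p$ satisfies (τ1) and (τ3). As in [10], we fix $z^*\in K^+$ with $z^*(k_0)=1$. Such a functional exists when $Y$ is locally convex; for other spaces see Remark 3.3.

**Theorem 3.1** (Minimal elements). *Let $A\subseteq X\times Y$ be $(k_0,K)$-lsca and let $(x_0,y_0)\in A$. Suppose that $S_A(x_0,y_0)$ is nonempty and $\le_{k_0}$-complete, and that $z^*$ is bounded from below on $P_Y(S_A(x_0,y_0))$. Then there is $(\bar x,\bar y)\in S_A(x_0,y_0)$ such that every $(x,y)\in S_A(\bar x,\bar y)$ satisfies*
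$$x=\bar x\quad\text{and}\quad z^*(y)=z^*(\bar y).$$
*If $z^*\in K^\sharp$, then also $\bar y-y\in K\cap(-K)$, so that $(x,y)=(\bar x,\bar y)$ when $K$ is pointed.*

**Proof.** A point of $S_0:=S_A(x_0,y_0)$ with an empty sector satisfies the conclusion vacuously, so assume there is no such point. For $n=1,2,\dots$ choose $(x_n,y_n)\in S_{n-1}$ with
$$z^*(y_n)<\inf z^*(P_Y(S_{n-1}))+1/n,$$
and put $S_n:=S_A(x_n,y_n)$. By transitivity $S_n\subseteq S_{n-1}$, so (2.1) gives
$$0\le p(x_n,x)\le z^*(y_n)-z^*(y)<1/n\qquad\text{for all }(x,y)\in S_n.\tag{3.1}$$
Since $(x_m,y_m)\in S_n$ for $m>n$, (3.1) supplies both premises of (τ3), and
$$d(x_n,u_n)\to0\qquad\text{for every choice of points }u_n\in P_X(S_n).\tag{3.2}$$

Hence $\{x_n\}$ is Cauchy: otherwise we could choose $u_n=x_{m_n}$, with $m_n>n$, so that $d(x_n,u_n)\not\to0$. By completeness and the lsca property, $\bigcap_nS_n$ contains a point $(\bar x,\bar y)$. By transitivity it also contains $S_A(\bar x,\bar y)$. Every $(x,y)\in\bigcap_nS_n$ satisfies
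$$x=\lim x_n\quad\text{and}\quad z^*(y)=\lim z^*(y_n),$$
by (3.2) with $u_n=x$ and by (3.1). This proves the first assertion.

Finally, if $(x,y)\in S_A(\bar x,\bar y)$, then $\bar y-y\in K$ and $z^*(\bar y-y)=0$. For $z^*\in K^\sharp$ this forces $\bar y-y\in-K$. □

**Remark 3.1.** We compare this argument with the earlier ones.

(i) The proof in [10] has two recursive constructions, a summation argument, and two cases, one of which passes to a subsequence. It also uses a lemma on Cauchy sequences from [11], condition (τ4), and two applications of the lsca property. The proof above has one recursion and one application of the lsca property, and none of the other steps.

(ii) The shortest route we know from published results has three stages. First, one proves the Brézis–Browder principle for transitive relations, [8, Theorem 3.2(i)]. That proof already contains a recursion like ours and a passage to the limit. Second, one verifies its hypothesis that *every* decreasing sequence in $S_A(x_0,y_0)$ has a lower bound, using the convergence of $z^*(y_n)$ and the Cauchy lemma. This yields a point below which $z^*$ does not decrease. Third, since $p(x,x')=0$ does not imply $x=x'$, one moves to a further point of its sector, if there is one, and invokes (τ4).

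In our proof the first two stages share the single estimate (3.1). The third disappears, because $\bar x$ is obtained as a limit to which (3.2) applies. Example 3.1 shows that the third stage cannot simply be dropped from that route.

(iii) The other general principles need similar adjustments. Theorem 2.1 of [12] requires a strictly monotone scalarization, which $z^*$ need not be. Theorem 3.7 of [8] assumes a reflexive relation and gives only $x=\bar x$.

**Example 3.1.** Let $X=\{0,1\}$, $p(x,x')=x'$, $Y=R$, $K=R_+$, $k_0=1$ and $z^*(y)=y$. Then $p$ is a weak τ-function. For $A=\{(1,1),(1,0),(0,0)\}$ we have
$$S_A(1,1)=\{(1,0),(0,0)\},\qquad S_A(1,0)=S_A(0,0)=\{(0,0)\}.$$
The hypotheses of Theorem 3.1 hold with $(x_0,y_0)=(1,1)$. The point $(1,0)$ satisfies the Brézis–Browder conclusion, since $z^*$ does not decrease below it. It does not satisfy the conclusion of Theorem 3.1.

Theorem 3.1 of [10] asserts $(x,y)=(\bar x,\bar y)$ whenever $z^*\in K^\sharp$, without mentioning pointedness. If $K^\sharp$ is defined by positivity on $K\setminus\{0\}$, as in [8], then pointedness is automatic and our theorem gives that assertion. With the definition printed in [10], the assertion is false in general.

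**Example 3.2.** Let $X=\{0\}$, $p=0$, $Y=R^2$, $K=R\times R_+$, $k_0=(0,1)$ and $z^*(a,b)=b$. Then $z^*\in K^\sharp$. The set $A=X\times\{(0,0),(1,0)\}$ satisfies all the hypotheses, yet each of its two points lies in the sector of the other.

**Theorem 3.2** (Strict minimal elements). *Under the hypotheses of Theorem 3.1, suppose that each fibre $A(x):=\{y:(x,y)\in A\}$ has the strict domination property. Then there is $(\bar x,\bar y)\in S_A(x_0,y_0)$ with $\bar y\in\mathrm{SMin}^KA(\bar x)$ and $S_A(\bar x,\bar y)\subseteq\{(\bar x,\bar y)\}$.*

**Proof.** We argue as in [10]. Take $(\bar x,y')$ from Theorem 3.1, and choose $\bar y\in\mathrm{SMin}^KA(\bar x)$ with $\bar y\le_Ky'$. Then $(\bar x,\bar y)\in S_A(x_0,y_0)$ and $S_A(\bar x,\bar y)\subseteq S_A(\bar x,y')$. So any $(x,y)\in S_A(\bar x,\bar y)$ has $x=\bar x$. Thus $y\in A(\bar x)$ and $y\le_K\bar y$, which gives $y=\bar y$. □

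For $F:X\to2^Y$, let $\mathrm{gr}F:=\{(x,y):y\in F(x)\}$ and $F(X):=\bigcup_{x\in X}F(x)$.

**Theorem 3.3** (Enhanced EVP). *Let $\varepsilon,\lambda>0$, let $F(X)$ be quasibounded from below, and let $(x_0,y_0)\in\mathrm{gr}F$. Form the relation $\le_{k_0}$ with $q:=\frac\varepsilon\lambda p$ in place of $p$. Suppose that, for this relation, $\mathrm{gr}F$ is $(k_0,K)$-lsca and $S_{\mathrm{gr}F}(x_0,y_0)$ is nonempty and $\le_{k_0}$-complete. Then there is $(\bar x,\bar y)\in\mathrm{gr}F$ such that*

*(i) $\bar y+\frac\varepsilon\lambda p(x_0,\bar x)k_0\le_Ky_0$;*

*(ii) $y+\frac\varepsilon\lambda p(\bar x,x)k_0\not\le_K\bar y$ for all $(x,y)\in\mathrm{gr}F$ with $x\ne\bar x$.*

*If every $F(x)$ has the strict domination property, the point can be chosen so that $\bar y\in\mathrm{SMin}^KF(\bar x)$ and (ii) holds for all $(x,y)\in\mathrm{gr}F\setminus\{(\bar x,\bar y)\}$. In either case, if $y+\varepsilon k_0\not\le_Ky_0$ for all $y\in F(X)$, then $p(x_0,\bar x)<\lambda$.*

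**Proof.** The function $q$ satisfies (τ1) and (τ3). The functional $z^*$ is bounded on bounded sets and nonnegative on $K$, so it is bounded from below on $F(X)$. Apply Theorem 3.1, or Theorem 3.2 for the strict version, to $A=\mathrm{gr}F$ and $q$. If $p(x_0,\bar x)\ge\lambda$, then (i) gives $\bar y+\varepsilon k_0\le_Ky_0$, which proves the last assertion. □

**Remark 3.2.** This theorem is what the proofs of Theorems 3.3 and 3.5 of [10] establish, now without (τ4). Conclusions of the strict type are due to Bao and Mordukhovich [1]. The statements in [10] place the hypotheses on $p$ and claim the conclusion for all $\varepsilon,\lambda>0$, whereas the proofs use the hypotheses for the scaled relation. The next example shows that the difference matters.

**Example 3.3.** Let $X=\{0\}\cup\{1/n:n\ge1\}$ with the usual metric, and let $p=d$, $Y=R$, $K=R_+$ and $k_0=1$. Put $F(0)=\{1\}$ and $F(1/n)=\{1/(2n)\}$.

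For the unscaled relation, each point $(1/n,1/(2n))$ is the only element of its sector. Hence decreasing sequences are eventually constant, and $\mathrm{gr}F$ is $(k_0,K)$-lsca. Moreover, $X$ is complete and $F(X)$ is bounded.

Take $(x_0,y_0)=(1,1/2)$ and $\varepsilon/\lambda=1/2$. Conclusion (i) excludes $\bar x=0$. If $\bar x=1/n$, then $x=1/(n+1)$ violates (ii).

**Remark 3.3.** Theorem 3.3 remains true when no functional $z^*$ exists. The first assertion of Theorem 3.1 uses only that $z^*$ is real-valued and bounded from below on $P_Y(S_0)$, and that (2.1) holds for pairs of points of $S_0$. As in [7], we may therefore replace $z^*$ by the function of Gerth and Weidner [6],
$$\varphi(y):=\inf\{t\in R:y\le_Ky_0+tk_0\}.$$
On $P_Y(S_0)$ we have $\varphi\le0$. Also, $y'+sk_0\le_Ky$ implies $\varphi(y')\le\varphi(y)-s$, which gives (2.1) for $q$ once $\varphi$ is known to be finite.

It remains to bound $\varphi$ from below on $F(X)\subseteq M+K$, where $M$ is bounded. If there were no bound, we could find $t_n\to+\infty$ and $b_n\in M$ with $y_0-t_nk_0-b_n\in K$. Dividing by $t_n$ and passing to the limit would give $-k_0\in\mathrm{cl}K$, contrary to the choice of $k_0$.

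## 4. A Consequence for Single-Valued Mappings

The following is Corollary 4.1 of [10], with (τ4) removed.

**Corollary 4.1.** *Let $X$ be complete and let $p$ satisfy (τ1) and (τ3). Let $D\subseteq X$, and let $f:D\to Y$ have a range that is quasibounded from below. Suppose that*
$$S(x):=\{x'\in D:f(x')+p(x,x')k_0\le_Kf(x)\}$$
*is closed in $X$ for each $x\in D$. Then, for every $x_0\in D$ with $S(x_0)\neq\emptyset$, there is $v\in S(x_0)$ with $S(v)\subseteq\{v\}$.*

**Proof.** Let $\{(x_n,f(x_n))\}$ be decreasing with $x_n\to\bar x$. Since $x_m\in S(x_n)$ for $m>n$, closedness gives $\bar x\in S(x_n)$ for every $n$. So the graph of $f$ is $(k_0,K)$-lsca. Apply Theorem 3.3 and Remark 3.3 with $\varepsilon=\lambda=1$. □

For $Y=R$, $K=R_+$, $k_0=1$, $p=\frac\varepsilon\lambda d$ and $D$ the effective domain of a lower semicontinuous function bounded from below, this is the classical EVP.
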